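# The Speed of Learning Treatment Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian policy maker meets randomly sampled subjects and sees a noisy outcome only for those she treats. Cripps (2016) showed that she eventually learns the polytope of subjects who benefit. We show that, under the same hypotheses and for every discount factor, her error after $t$ periods is of order $1/t$ in probability. No procedure has a better rate, even one that treats everybody. Under a mild smoothness condition on the prior, she almost surely misallocates only polylogarithmically many of the first $T$ subjects. The expected number of misallocated subjects can nevertheless grow like a power of $T$. We also extend complete learning from polytopes to nonparametric star-shaped sets.

*JEL Classification Numbers:* C11, C44, D83.

*Keywords:* Experimentation, Contextual Bandits, Myopic Policies, Rates of Learning.

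## 1. INTRODUCTION

This paper determines how quickly a discounting policy maker learns whom to treat. The model is due to Cripps (2016). Subjects arrive at random, those in an unknown set benefit from treatment, and an untreated subject reveals nothing. Cripps assumes that the set is an intersection of $K$ half-spaces, that it contains a known ball, and that the prior on its parameters is absolutely continuous. His Theorems 1 and 2 say that the myopic policy finds the set in the limit, and he passes to positive discount factors through asymptotic myopia. He gives no rate.

There is reason to fear that such learning is slow. An impatient policy maker experiments only near the frontier of the set she already treats. Bad luck can convince her that the boundary lies at a false location, and very few subjects will then test that belief. We establish three results, each for every discount factor, including zero.

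1. Learning is complete for star-shaped treatment sets, provided the prior is continuous under dilations (Theorem 1). Neither convexity, a finite-dimensional parameter, nor a known ball is needed.
2. For polytopes, $t$ times the error at date $t$ is bounded in probability, and this order cannot be improved (Theorem 2). This holds for every prior allowed by Cripps. If the prior has a Hölder density, the number of mistakes up to date $T$ is almost surely bounded by a power of $\log T$.
3. These bounds do not hold in expectation. In a one-dimensional example with a uniform prior and weak signals, the expected number of mistakes grows polynomially (Theorem 3).

The intuition has two parts. First, $t$ randomly placed subjects cannot locate a boundary to much better than $1/t$. The band of marginal subjects therefore usually has width at least of that order. The harmonic series diverges, so a false frontier is tested until it gives way. Second, the frontier can stall for long only at a location to which the posterior gives substantial probability. A Bayesian is often right about such locations, so she is unlikely to stall at many false ones. Theorem 3 shows that a stall, although rare, can be very long.

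Bandits with covariates go back to Woodroofe (1979). Goldenshluger and Zeevi (2009) and Perchet and Rigollet (2013) obtain rates for policies designed to control regret. Classification with our one-sided feedback is called apple tasting (Helmbold, Littlestone, and Long (2000)), and Grant and Leslie (2021) study Bayesian algorithms for it that explore deliberately. Here the policy is not designed: it is dictated by the discount factor.

Rates for myopic policies are known for linear rewards with diverse covariates (Kannan et al. (2018), Bastani, Bayati, and Khosravi (2021)). For finite reward structures, Slivkins, Xu, and Zuo (2025) show that the least-squares greedy policy can fail exactly when there is a "decoy": a false model whose optimal policy is suboptimal and never contradicts it. In our problem every strictly smaller treatment set is a decoy, and yet the Bayesian myopic policy attains the best rate. Koh and Li (2026) study myopic agents with heterogeneous tastes and finitely many states, where learning fails with positive probability.

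With uncensored data, $1/t$ is the classical rate for locating a discontinuity (Ibragimov and Has'minskii (1981)). Brunel (2013) obtains the worst-case risk $(\log t)/t$ for polytopes; our statements concern a polytope drawn from the prior. The contrast between Theorems 2 and 3 has a counterpart in social learning, where almost sure learning can coexist with infinitely many expected mistakes (Rosenberg and Vieille (2019); see also Hann-Caruthers, Martynov, and Tamuz (2018)).

Several ideas in the proofs are borrowed. The role of marginal subjects, and the use of belief convergence to limit their number, come from Cripps. Comparing an experiment with a small translate of itself is a standard lower-bound device (Ziv and Zakai (1969)). Contraction of a function of a discretised posterior is familiar from probabilistic bisection, where the experimenter chooses the subjects (Burnashev and Zigangirov (1974), Waeber, Frazier, and Henderson (2013)). We do not rely on Cripps's theorems.

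Section 2 sets out the model and an example. Section 3 gives the properties of optimal policies that we need. Section 4 proves complete learning. Section 5 proves the rate and then returns to the example.

## 2. MODEL

Subjects $x_0,x_1,\dots$ are drawn independently from the uniform distribution $\upsilon$ on $\mathcal X=\{x\in\mathbb R^n:\|x\|\le M\}$. The unknown state is a *gauge*: a continuous function $g:\mathbb R^n\to[0,\infty)$ with $g(rx)=rg(x)$ for $r\ge0$. It determines the treatment set
$$S=\{x\in\mathcal X:g(x)\le1\}.$$
Gauges carry the supremum metric on the unit sphere. The state is drawn from a Borel prior $\mu$, independently of the subjects. We call $g$ *polyhedral* if it is the maximum of zero and finitely many linear functions.

An untreated subject has outcome $y_t=0$. A treated subject has a conditionally independent outcome $y_t\in\{-1,1\}$, with mean $\beta$ if $x_t\in S$ and mean $-\beta$ otherwise, where $0<\beta<1$. Let $\mathcal F_t$ be generated by the subjects and outcomes before date $t$. A policy specifies, measurably in this history, the set $\mathcal T_t\subseteq\mathcal X$ of subjects who will be treated at date $t$. It is optimal for the discount factor $\delta\in[0,1)$ if it maximises $E[(1-\delta)\sum_t\delta^ty_t]$.

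Write $\mathbb P$ for the joint law of the state and the history, $\mu_t$ for the posterior given $\mathcal F_t$, and
$$\pi_t(x)=\mu_t(g(x)\le1),\qquad x\in\mathbb R^n.$$
The error of a set $A\subseteq\mathcal X$ measures how far from the boundary a misallocated subject can be:
$$d(A)=\sup\{|g(x)-1|:x\in A\triangle S\},\qquad d_t=d(\mathcal T_t),$$
with $\sup\emptyset=0$. Conditional on its direction, a subject's log-radius has density at most $n$. Hence
$$\upsilon(A\triangle S)\le3n\,d(A).\tag{1}$$
Finally, $N_T=\#\{t<T:x_t\in\mathcal T_t\triangle S\}$ is the number of mistakes. Each costs $\beta$ in expected utility.

The dilation $D_hg=e^{-h}g$ enlarges $\{g\le1\}$ by the factor $e^h$. For probability measures, $\|\nu-\nu'\|$ denotes $\sup_B|\nu(B)-\nu'(B)|$. Put
$$\omega_t(h)=\|\mu_t-D_h\mu_t\|,\qquad \omega=\omega_0,$$
where $D_h\mu_t$ is the image measure.

**ASSUMPTION 1:** *$\omega(h)\to0$ as $h\downarrow0$.*

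In Cripps's model, $g(x)=\max\{0,\max_k\lambda_k\cdot x/\gamma_k\}$ with unit vectors $\lambda_k$. A dilation translates the coordinates $\log\gamma_k$. Translation is continuous in $L^1$, so every absolutely continuous prior satisfies Assumption 1. If the $\gamma_k$ range over $[\phi,1]$, with $\phi>0$, and the joint density is Hölder on that parameter space, then $\omega(h)=O(h^\xi)$ for some $\xi>0$. This includes the uniform prior.

The assumption also holds if $g=g_0/R$, where $g_0$ has an arbitrary law and $R>0$ is independent of $g_0$ and has a density.

Under Assumption 1, $\mu(g(x)=1)\le\pi_0(x)-\pi_0(e^hx)\le\omega(h)\to0$. Since $\mu_t\ll\mu$, every $\pi_t$ is continuous. It is also non-increasing along rays from the origin.

### 2.1. Example

Let $\mathcal X=[-1,1]$ and $S=[-1,\theta]$, with $\theta$ uniform on $[0,1]$. This is Cripps's leading example with noisy outcomes. Here $g(x)=\max\{0,x/\theta\}$ and $\omega(h)=1-e^{-h}$. The myopic policy treats the subjects below the posterior median of $\theta$.

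## 3. THE OPTIMAL POLICY

We will not need to solve the policy maker's problem. Information has non-negative value, so she treats anyone who is more likely than not to benefit. Treating someone who almost certainly does not benefit is costly and teaches her little, so she does not do it.

**DEFINITION 1:** *A policy is* responsive *if, for some $\alpha\in(0,\frac12]$ and all $t$,*
$$\{x\in\mathcal X:\pi_t(x)>\tfrac12\}\subseteq\mathcal T_t\subseteq\{x\in\mathcal X:\pi_t(x)\ge\alpha\}.$$

**LEMMA 1:** *An optimal policy exists for every $\delta\in[0,1)$. After modification on null sets, every optimal policy is responsive with $\alpha=(1-\delta)/4$ and satisfies*
$$E\sum_{t\ge0}\int_{\mathcal T_t}(1-2\pi_t)^+\,d\upsilon\le\frac{\delta}{1-\delta}.\tag{2}$$

We always use this version of an optimal policy. All lemmas are proved in the Appendix.

## 4. COMPLETE LEARNING

In this section we bound the total movement of beliefs from above and the total supply of marginal subjects from below. Together the two bounds force learning to be complete.

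### 4.1. Properties of the Posterior

The results of this subsection hold for every prior and every policy. The first is a form of the merging property in Cripps's Lemma 3. For a Borel set of states $B$, let
$$\operatorname{cov}_t(B,x)=\mu_t(B\cap\{x\in S\})-\mu_t(B)\pi_t(x),$$
and put $\rho=(1+\beta)/(1-\beta)$.

**LEMMA 2:** *The martingale $\mu_t(B)$ satisfies $\mu_{t+1}(B)\le\rho\mu_t(B)$ and*
$$E\big[(\mu_{t+1}(B)-\mu_t(B))^2\mid\mathcal F_t\big]\ge4\beta^2\int_{\mathcal T_t}\operatorname{cov}_t(B,x)^2\,d\upsilon.\tag{3}$$
*Consequently, for every finite partition $\mathcal B$ of the states,*
$$E\sum_{t\ge0}\sum_{B\in\mathcal B}\int_{\mathcal T_t}\operatorname{cov}_t(B,x)^2\,d\upsilon\le\frac1{4\beta^2}.\tag{4}$$

The next lemma limits how much data can sharpen a posterior.

**LEMMA 3:** *Let a state $g$ have prior $\nu$, let data have law $P_g$ in state $g$, and let $\nu'$ be the posterior. For any Borel isomorphism $D$ of the state space,*
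$$E\|\nu'-D\nu'\|\le\|\nu-D\nu\|+\sup_g\|P_g-P_{Dg}\|.$$

For $\eta\in(0,1]$ and $t\ge1$, define the *margin*
$$m_t(\eta)=\min\Big\{\frac1t,\ \inf\{\ell\ge0:\pi_t(x)-\pi_t(e^\ell x)\ge\eta\text{ for some }x\in\mathbb R^n\}\Big\}.$$
Along every ray, beliefs need a log-distance of at least $m_t(\eta)$ to fall by $\eta$. The following lemma shows that the margins add up like a harmonic series.

**LEMMA 4:** *For all $t$ and $h\ge0$, $E\,\omega_t(h)\le\omega(h)+nth$. For integers $1\le s\le T$ and all $L\ge0$,*
$$\mathbb P\Big(\sum_{t=s}^{T-1}m_t(\eta)\le L\Big)\le e^{(n+1)(L+1)/\eta}\Big(\omega(1/T)+\frac{(n+1)s}{T}\Big).\tag{5}$$
*In particular, under Assumption 1, $\sum_tm_t(\eta)=\infty$ almost surely.*

### 4.2. Star-Shaped Treatment Sets

Suppose the policy maker remains forever unsure about some small ball of subjects. There are then always marginal subjects between that ball and the origin. She treats them, and their outcomes are informative about the ball. By Lemma 4 there are too many of them for her beliefs to converge.

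**THEOREM 1:** *Let Assumption 1 hold and let the policy be responsive. For every Borel event $B$ determined by $S$, $\mu_t(B)\to\mathbf 1_B$ almost surely. Moreover, $d_t\to0$ almost surely.*

*Proof.* Let $\mu_\infty$ be the posterior given the entire history. For each closed ball $N\subseteq\mathcal X$ with rational centre and radius, put
$$B_N=\{g\le1\text{ on }N\},\qquad B'_N=\{g>1\text{ on }N\}.$$
We work on a probability-one event on which three things hold. The posteriors of these countably many events converge to their $\mu_\infty$-probabilities. The sum $\sum_tm_t(\eta)$ diverges for every rational $\eta\in(0,1]$. And, by (4), for every $N$,
$$\sum_t\int_{\mathcal T_t}\operatorname{cov}_t(B_N,x)^2\,d\upsilon<\infty.\tag{6}$$

*Step 1:* We show that $\mu_\infty(B_N)$ and $\mu_\infty(B'_N)$ cannot both be positive. Suppose they are. Choose a rational $\eta\in(0,\frac14)$ with $2\eta<\mu_\infty(B'_N)$. Choose a rational ball $N_0$ centred at the origin so small that $\mu_\infty(B_{N_0})>1-\eta$. For all large $t$, we have $\pi_t>1-\eta$ on $N_0$ and $\pi_t<1-2\eta$ on $N$.

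On each segment from the origin to $N$, the points with $1-2\eta\le\pi_t\le1-\eta$ therefore form an interval outside $N_0$ of log-length at least $m_t(\eta)$. The union of these intervals has measure at least $c\,m_t(\eta)$, where $c>0$ does not depend on $t$.

All these points are treated. On $B_N$ they all belong to $S$, so
$$\operatorname{cov}_t(B_N,x)=\mu_t(B_N)(1-\pi_t(x))\ge\eta\mu_t(B_N).$$
The right side has a positive limit. This contradicts (6).

*Step 2:* Suppose two gauges in the support of $\mu_\infty$ define different treatment sets. After labelling them suitably, $g<1<g'$ on some rational ball $N\subseteq\mathcal X$. Then $B_N$ and $B'_N$ contain neighbourhoods of $g$ and $g'$, contradicting Step 1.

Thus $\mu_\infty(B)\in\{0,1\}$ for every event $B$ determined by $S$. Since $E[(\mathbf 1_B-\mu_\infty(B))^2]=E[\mu_\infty(B)(1-\mu_\infty(B))]=0$, martingale convergence gives the first claim.

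*Step 3:* Apply that claim to the events $\{N\cap\mathcal X\subseteq S\}$ and $\{N\cap S=\emptyset\}$ for all rational balls $N\subset\mathbb R^n$. For $\varepsilon>0$, the compact set $\{x\in\mathcal X:g(x)\le1-\varepsilon\}$ is covered by finitely many balls for which the first event holds. So $\pi_t\to1$ uniformly on it. Likewise $\pi_t\to0$ uniformly on $\{x\in\mathcal X:g(x)\ge1+\varepsilon\}$. Responsiveness gives $d_t\le\varepsilon$ for all large $t$. □

## 5. THE SPEED OF LEARNING

We now prove the main result. Theorem 1 lets us examine one facet at a time. We divide the possible positions of that facet into small cubes. At most dates, a single cube accounts for a fixed share of the frontier of the treated set. The marginal subjects then test this cube against all the others. A potential function records the progress of these tests, even when the identity of the cube changes.

**THEOREM 2:** *Let Assumption 1 hold and let $g$ be almost surely polyhedral. Let the policy be responsive; in particular, it may be optimal for any $\delta\in[0,1)$.*

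*(a) The error is of order $1/T$ in probability:*
$$\lim_{R\to\infty}\ \limsup_{T\to\infty}\ \mathbb P\Big(\sup_{t\ge T}d_t>\frac RT\Big)=0.$$

*(b) If $\omega(h)=O(h^\xi)$ for some $\xi>0$, then almost surely*
$$d_t=O\Big(\frac{(\log t)^k}{t}\Big),\qquad N_T=O\big((\log T)^{k+1}\big).$$
*The finite exponent $k$ depends only on $S,n,M,\beta$. The implied constants are random.*

*(c) For any policy, responsive or not, any sets $\hat S_t\subseteq\mathcal X$ computed from the history, and any $b>0$,*
$$\limsup_{t\to\infty}\mathbb P\big(S\ne\mathcal X,\ d(\hat S_t)\le b/t\big)\le3nb.$$

*Proof.*

*Step 1:* We reduce the problem to a single facet. A *chart* consists of rational closed balls $A_1,\dots,A_J\subset\mathbb R^n$ and caps $\Gamma_1,\dots,\Gamma_J$. A cap is an intersection of the unit sphere with a rational closed ball that has positive surface measure (counting measure if $n=1$). We require
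$$a_j\cdot u>\max\big\{1/M,\ \max_{i\ne j}a_i\cdot u\big\}\tag{7}$$
for all $j$, all $u\in\Gamma_j$ and all $(a_1,\dots,a_J)\in\prod_iA_i$. The chart's event $\mathcal E$ is that
$$S=\{x\in\mathcal X:a_j\cdot x\le1\text{ for all }j\}\quad\text{for some }(a_1,\dots,a_J)\in\textstyle\prod_iA_i.$$
This is a closed set of states determined by $S$. On $\mathcal E$ we have $g(u)=a_j\cdot u$ on $\Gamma_j$, so each $a_j$ is a continuous function of the state. We allow $J=0$, which means $S=\mathcal X$.

There are countably many charts, and they cover the polyhedral states. To see this, take a minimal family of inequalities defining $S$. For each $j$, some $x\in\mathcal X$ violates only inequality $j$. Then (7) holds at $u=x/\|x\|$, and it persists on small neighbourhoods.

Fix a chart with $\mu(\mathcal E)>0$ and an index $j$, and write $a=a_j$ and $\Gamma=\Gamma_j$. Let $\mathbb P_{\mathcal E}$ and $E_{\mathcal E}$ denote conditioning on $\mathcal E$. Put
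$$\nu_t=\mu_t(\cdot\mid\mathcal E),\qquad q_t(x)=\nu_t(x\in S).$$
These are the posteriors under $\mathbb P_{\mathcal E}$, so Lemma 2 applies to them. Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the chart, $\mu(\mathcal E)$, $n$, $M$ and $\beta$.

Let $du$ be the uniform probability on $\Gamma$, and let $|\cdot|$ denote the measure of a set of directions. There is a constant $C_0$ such that
$$|\{u\in\Gamma:|v\cdot u|\le w\}|\le C_0w/\|v\|\qquad(v\ne0,\ w>0).\tag{8}$$
This is the usual bound on the area of an equatorial band, and it is immediate when $n=1$.

All values of $a\cdot u$ lie in an interval $[z_0,z_1]\subset(1/M,\infty)$. Write subjects as $x=u/z$. On $\Gamma\times[z_0,z_1]$ we have $d\upsilon\ge c\,du\,dz$, and $x\in S$ exactly when $a\cdot u\le z$. Thus $z\mapsto q_t(u/z)$ is the continuous distribution function of $a\cdot u$. Let $f_t(u)$ be its smallest $\frac23$-quantile.

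Call date $t$ *settled* if $\mu_t(\mathcal E)\ge\frac9{10}$. At a settled date, every subject $u/z$ with $z\ge f_t(u)$ is treated, because $\pi_t(u/z)\ge\frac9{10}\cdot\frac23>\frac12$.

*Step 2:* We show that the frontier $f_t$ seldom reaches far beyond the facet. Put
$$b_t(w)=\int_\Gamma\nu_t\big(a\cdot u>f_t(u)+w\big)\,du,\qquad\kappa=\frac1{4n+6}.$$
The claim is that, for all integers $s\ge1$ and all $w>0$,
$$E_{\mathcal E}\sum_{t\ge s,\ t\text{ settled}}\frac{b_t(w)}t\le C(sw)^{-\kappa}.\tag{9}$$

Define
$$\Gamma_t(a)=\{u\in\Gamma:f_t(u)+w<a\cdot u\le f_t(u)+2w\},\qquad \ell_t(w)=\int|\Gamma_t(a)|\,d\nu_t.$$
Suppose $t$ is settled and $\ell_t(w)\ge\zeta$, where $0<\zeta\le1$. Let $A'=\{a\in A_j:|\Gamma_t(a)|\ge\zeta/2\}$. Then $\int_{A'}|\Gamma_t(a)|\,d\nu_t\ge\zeta/2$. The Cauchy–Schwarz inequality in $u$ gives
$$\frac{\zeta^2}4\le\iint_{A'\times A'}|\Gamma_t(a)\cap\Gamma_t(a')|\,d\nu_t\,d\nu_t.$$
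On this intersection, $|(a-a')\cdot u|\le w$. By (8), pairs more than $8C_0w/\zeta^2$ apart contribute at most $\zeta^2/8$. Hence some ball of radius $8C_0w/\zeta^2$ meets $A'$ in a set of $\nu_t$-measure at least $\zeta^2/8$.

Fix in advance a grid of cubes of diameter $w/2$. The ball meets at most $C\zeta^{-2n}$ of them. So some cube $G$ contains a point $\bar a\in A'$ and has $\nu_t(G)\ge c\zeta^{2n+2}$.

Consider the subjects $u/z$ with $u\in\Gamma_t(\bar a)$ and $f_t(u)\le z\le f_t(u)+w/2$. They have measure at least $c\zeta w$, they are treated, and they have $q_t\ge\frac23$. None belongs to $S$ when $a\in G$. Their covariance with $\{a\in G\}$ is therefore at least $\frac23\nu_t(G)$ in absolute value. Such a date contributes at least $c\zeta^{4n+5}w$ to the sum in (4). Consequently,
$$E_{\mathcal E}\,\#\{t\text{ settled}:\ell_t(w)\ge\zeta\}\le C\zeta^{-(4n+5)}/w.$$

If $Tw\ge1$, take $\zeta=(Tw)^{-\kappa}$ to obtain
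$$E_{\mathcal E}\sum_{t<T,\ t\text{ settled}}\ell_t(w)\le T\zeta+\frac{C\zeta^{-(4n+5)}}w\le CT(Tw)^{-\kappa}.$$
The final bound is trivial if $Tw<1$. Since $b_t(w)=\sum_{i\ge0}\ell_t(2^iw)$, the same bound holds for $b_t(w)$ with a larger constant. Summing over the blocks $2^is\le t<2^{i+1}s$ proves (9).

*Step 3:* We choose the scales and find a cube that accounts for part of the frontier. Let $\Lambda$ be large, and let the integer $T$ satisfy
$$T\ge\Lambda,\qquad\omega(1/T)\le1/\Lambda.\tag{10}$$
Set
$$s=\lceil T/\Lambda\rceil,\qquad w=\Lambda^2/T,\qquad\eta=\Lambda^{-c_2},$$
where $c_2\in(0,\kappa/4]$ will be fixed in Step 5. Take $\Lambda$ large enough that $\eta\le1/288$ and $C_0/\Lambda\le\eta^2$.

Take a new grid, of cubes with side $\Lambda^4/T$. Let $Z$ be the set of points within $\Lambda^3/T$ of a face of a cube. By averaging over translations, we can position the grid so that $\nu_0(a\in Z)\le2n/\Lambda$. Call date $t$ *regular* if it is settled, $b_t(w)\le\eta^2$ and $\nu_t(a\in Z)\le\eta^2$.

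Fix a regular date. For each cube put $e_G(u)=\nu_t(a\in G,\ a\cdot u>f_t(u))$, so that $\sum_Ge_G(u)=\frac13$. Suppose $a$ and $a'$ lie in different cubes and both $a\cdot u$ and $a'\cdot u$ exceed $f_t(u)$. Then at least one of the following holds:

- one of $a\cdot u$ and $a'\cdot u$ exceeds $f_t(u)+w$;
- $a\in Z$;
- $\|a-a'\|\ge\Lambda^3/T$ and $|(a-a')\cdot u|\le w$.

Integrating over independent draws $a,a'$ from $\nu_t$ and using (8) gives
$$\int_\Gamma\sum_{G\ne G'}e_Ge_{G'}\,du\le2b_t(w)+\nu_t(a\in Z)+C_0/\Lambda\le4\eta^2.$$
The integrand equals $\sum_Ge_G(\frac13-e_G)$, which is at least $\frac13(\frac13-\max_Ge_G)$. By Markov's inequality, for at least half of the directions $u$ there is a cube $G$ with
$$\nu_t\big(a\notin G,\ a\cdot u>f_t(u)\big)=\tfrac13-e_G(u)\le24\eta^2.\tag{11}$$
Any such cube has $\nu_t(G)\ge\frac14$, so there are at most four of them. Hence a single cube $G$ with $\nu_t(G)\ge\frac14$ satisfies (11) on a set $\Gamma'$ with $|\Gamma'|\ge\frac18$.

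*Step 4:* We show that a potential contracts at regular dates until the posterior concentrates. Define
$$\psi(p)=p\sqrt{1-p},\qquad\Psi_t=\sum_G\psi(\nu_t(G))\le1,$$
and let $\tau$ be the first date $t\ge s$ at which some cube has $\nu_t(G)\ge1-\eta$. We have
$$\psi''(p)=-\frac{4-3p}{4(1-p)^{3/2}}\le-\frac1{4(1-p)^{3/2}}.\tag{12}$$
So every term of $\Psi_t$ is a supermartingale. Write $m_t=m_t(1/7)$. We claim that at every regular date with $s\le t<\tau$,
$$E_{\mathcal E}[\Psi_{t+1}\mid\mathcal F_t]\le e^{-c_1m_t}\Psi_t,\tag{13}$$
where $c_1>0$ depends only on the chart, $n$, $M$ and $\beta$.

Take $G$ and $\Gamma'$ from Step 3 and put $p=\nu_t(G)$. Then $\frac14\le p<1-\eta$. For $u\in\Gamma'$, consider the interval of $z$ on which $\frac23\le q_t(u/z)\le\frac56$. Across this interval, $\pi_t(u/z)$ changes by at least $\frac9{10}\cdot\frac16>\frac17$. Its log-length is therefore at least $m_t$, and its length is at least $z_0m_t$. The corresponding subjects are all treated and have total measure at least $c\,m_t$.

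For each such subject $x$, (11) gives
$$\nu_t(x\in S\mid a\notin G)\ge1-24\eta\ge\tfrac{11}{12}.$$
Since $q_t(x)\le\frac56$, its covariance with $\{a\notin G\}$ is at least $(1-p)/12$. By (3), the conditional variance of $p'=\nu_{t+1}(G)$ is at least $c(1-p)^2m_t$.

Lemma 2 also gives $1-p'\le\rho(1-p)$. Taylor's theorem and (12) now yield
$$\psi(p)-E_{\mathcal E}[\psi(p')\mid\mathcal F_t]\ge\frac{E_{\mathcal E}[(p'-p)^2\mid\mathcal F_t]}{8\rho^{3/2}(1-p)^{3/2}}\ge c\sqrt{1-p}\;m_t.$$
Finally, $\Psi_t\le\psi(p)+(1-p)\le2\sqrt{1-p}$. This proves (13).

*Step 5:* We show that the posterior concentrates by date $T$. Set
$$L=\frac{\log\Lambda}{14(n+1)},\qquad c_2=\min\Big\{\frac\kappa4,\ \frac{c_1}{14(n+1)}\Big\}.$$
Consider three exceptional events and their $\mathbb P_{\mathcal E}$-probabilities.

- By (5) and (10), $\sum_{t=s}^{T-1}m_t\le L$ has probability at most $C\Lambda^{-1/2}$.
- By Doob's inequality, $\sup_t\nu_t(a\in Z)>\eta^2$ has probability at most $2n/(\Lambda\eta^2)$.
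- By (9) and $sw\ge\Lambda$, the sum of $1/t$ over settled dates $t\ge s$ with $b_t(w)>\eta^2$ exceeds one with probability at most $C\Lambda^{-\kappa}/\eta^2$.

Each bound is at most $C\sqrt\eta$. Suppose that none of these events occurs and that all dates from $s$ onwards are settled. Since $m_t\le1/t$, the sum of $m_t$ over regular dates in $[s,T)$ is then at least $L-1$.

By (13), the process
$$\Psi_{t\wedge\tau}\exp\Big(c_1\sum_{s\le i<t\wedge\tau,\ i\text{ regular}}m_i\Big),\qquad t\ge s,$$
is a supermartingale whose initial value is at most one. On $\{\tau>T\}$ we have $\Psi_T\ge\sqrt\eta$. Therefore
$$\mathbb P_{\mathcal E}(\text{all }t\ge s\text{ are settled},\ \tau>T)\le C\sqrt\eta+\eta^{-1/2}e^{-c_1(L-1)}\le C\sqrt\eta.$$

On $\{\tau\le T\}$, let $G_\tau$ be the cube with $\nu_\tau(G_\tau)\ge1-\eta$. Given $\mathcal F_\tau$, the true vector $a^*$ lies outside $G_\tau$ with probability at most $\eta$. By Doob's inequality, $\nu_t(a\notin G_\tau)$ ever exceeds $\sqrt\eta$ after $\tau$ with probability at most $\sqrt\eta$. So, outside an event of probability at most $C\sqrt\eta$, if all dates $t\ge s$ are settled then
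$$\nu_t\big(\|a-a^*\|\le\sqrt n\,\Lambda^4/T\big)\ge1-\sqrt\eta\qquad\text{for all }t\ge T.\tag{14}$$

*Step 6:* We prove (a) and (b). By Theorem 1, there is $\mathbb P_{\mathcal E}$-almost surely a finite date $t_0$ from which $\mu_t(\mathcal E)\ge\max\{\frac9{10},1-\frac\alpha2\}$. If $J=0$, then $d_t=0$ from $t_0$ onwards. Otherwise let $c_3$ be the smallest value of $c_2/2$ among the $J$ facets, and take $\Lambda$ large enough that $J\Lambda^{-c_3}\le\alpha/2$.

Suppose $t_0\le T/\Lambda$ and (14) holds for every facet. Put $\varepsilon=M\sqrt n\,\Lambda^4/T$. At each date $t\ge T$, posterior probability greater than $1-\alpha$ rests on states that agree with the truth about every $x\in\mathcal X$ with $|\max_ja_j^*\cdot x-1|>\varepsilon$. A responsive policy allocates all these subjects correctly.

For $x\in\mathcal X\setminus S$, we have $g(x)=\max_ja_j^*\cdot x$. For $x\in S$, we have $\max_ja_j^*\cdot x\le g(x)\le1$, because the convex function $g$ agrees with each $a_j^*\cdot x$ on an open cone. Hence $d_t\le\varepsilon$. We have shown that, for all large $\Lambda$ and all $T$ satisfying (10),
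$$\mathbb P_{\mathcal E}\Big(t_0\le T/\Lambda,\ \sup_{t\ge T}d_t>M\sqrt n\,\Lambda^4/T\Big)\le C\Lambda^{-c_3}.\tag{15}$$

Letting $T\to\infty$ and then $\Lambda\to\infty$ proves (a) conditional on $\mathcal E$. Finitely many charts cover all but an arbitrarily small prior probability, so (a) follows.

For (b), take $T=2^i$ and $\Lambda=i^{2/c_3}$. The condition on $\omega$ gives (10) for large $i$. By (15) and the Borel–Cantelli lemma, $d_t=O((\log t)^k/t)$ almost surely on $\mathcal E$, with $k=8/c_3$. Assigning to $S$ the first chart containing it in a fixed enumeration gives the stated dependence of $k$.

Given the state and $\mathcal F_t$, the probability of a mistake at date $t$ is $\upsilon(\mathcal T_t\triangle S)$. Thus $2^{N_T}\exp(-\sum_{t<T}\upsilon(\mathcal T_t\triangle S))$ is a non-negative supermartingale in the filtration enlarged by the state. It is almost surely bounded, and (1) gives the bound on $N_T$.

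*Step 7:* We prove (c). Let $r=1/\max_{\|u\|=1}g(u)$, so that $S\ne\mathcal X$ exactly when $r<M$. Let $\hat r=\inf\{\|x\|:x\in\mathcal X\setminus\hat S_t\}$.

If $d(\hat S_t)\le\varepsilon\le\frac12$ and $(1+\varepsilon)r<M$, then $(1-\varepsilon)r\le\hat r\le(1+\varepsilon)r$. So $\log r$ lies in an interval of length less than $3\varepsilon$ that is determined by the history. The dilation $D_h$ adds $h$ to $\log r$, so any such interval has posterior probability at most $\omega_t(3\varepsilon)$. With $\varepsilon=b/t$, Lemma 4 bounds the probability in (c) by
$$\omega(3b/t)+3nb+\mathbb P\big(M/(1+b/t)\le r<M\big).$$
The first and last terms tend to zero. □

### 5.1. Example 2.1 Continued

The example satisfies the hypothesis of Theorem 2(b), so its number of mistakes is almost surely polylogarithmic. We now show that the mean behaves differently.

The proof compares two kinds of evidence. In $t$ periods the policy maker obtains at most about $\log t$ units of information about $\theta$. She mostly treats subjects whom she expects to benefit, so she obtains only a fraction of this amount as evidence against the hypothesis that everyone benefits. Histories on which she has stalled then retain probability much larger than $1/t$ under that hypothesis.

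**THEOREM 3:** *There are absolute constants $\beta_0,\gamma>0$ with the following property. In Example 2.1, for every $\beta\le\beta_0$, every $\delta\in[0,1)$ and every optimal policy, there is $c>0$ such that*
$$E\,\upsilon(\mathcal T_t\triangle S)\ge c\,t^{\gamma-1}\quad(t\ge1),\qquad E\,N_T\ge c\,T^\gamma\quad(T\ge2).$$

*Proof.* We take $\beta_0=2^{-8}$ and $\gamma=2^{-17}$. Constants may depend on $\beta$ and $\delta$. Let $\mathbb Q$ be the law of the history when $\theta=1$, and let $\mathcal K_t$ be the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal F_t$.

*Step 1:* Write $\operatorname{kl}(v,v')$ for the relative entropy between distributions on $\{-1,1\}$ with means $v,v'\in[-\beta,\beta]$. Its second derivative in $v$ is $1/(1-v^2)$, so
$$\frac{(v-v')^2}2\le\operatorname{kl}(v,v')\le\frac{(v-v')^2}{2(1-\beta^2)}.\tag{16}$$
Treating a subject with belief $\pi$ contributes $\chi(\pi)=\operatorname{kl}(\beta(2\pi-1),\beta)$ to $\mathcal K_t$. Its contribution to the mutual information between $\theta$ and the history is
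$$\iota(\pi)=\pi\operatorname{kl}(\beta,\beta(2\pi-1))+(1-\pi)\operatorname{kl}(-\beta,\beta(2\pi-1))\ge2\beta^2\pi(1-\pi).$$
By (16),
$$(1-\beta^2)\chi(\pi)\le2\beta^2(1-\pi)^2\le\iota(\pi)-2\beta^2(1-\pi)(2\pi-1).$$

The first $t$ subjects are independent of $\theta$ and divide the line into at most $t+1$ intervals. Given these subjects, the law of the outcomes depends only on which interval contains $\theta$. The mutual information is therefore at most $\log(t+1)$. The chain rule, with (2) applied to subjects with $\pi_s\le\frac12$, gives
$$(1-\beta^2)\mathcal K_t\le\log(t+1)+C-2\beta^2\sum_{s<t}E\int_{\{\pi_s>1/2\}}(1-\pi_s)(2\pi_s-1)\,d\upsilon.\tag{17}$$

*Step 2:* We bound the last sum from below. By (16), the relative entropy between the laws of $s$ periods of data under $\theta$ and $\theta+h$ is at most $2\beta^2sh$. By Pinsker's inequality, their total variation distance is at most $\beta\sqrt{sh}$.

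Apply Lemma 3 to translation of $\theta\in\mathbb R$ by $h=2^{-10}/(\beta^2s)$. For large $s$, the expected distance between the posterior and its translate is at most $h+\frac1{32}\le\frac1{16}$. With probability at least one half, therefore, $\pi_s(x)-\pi_s(x+h)<\frac18$ for all $x$.

On that event, the interval $\{\frac34\le\pi_s\le\frac78\}$ has $\upsilon$-measure at least $h/2$. The integrand in (17) is at least $\frac1{16}$ there. So the amount subtracted at date $s$ is at least $\beta^2h/32=4\gamma/s$. Since $\beta^2\le2\gamma$,
$$\mathcal K_t\le\frac{1-4\gamma}{1-2\gamma}\log t+C\le(1-2\gamma)\log t+C.$$

*Step 3:* Let $\alpha=(1-\delta)/4$ and $z=1-\alpha\gamma$, and define
$$W_t=\{\pi_s(z)<\alpha\text{ for all }s\le t\}.$$
As $\pi_0(z)=\alpha\gamma$, Doob's inequality gives $\mathbb P(W_t)\ge1-\gamma$. The data-processing inequality gives $\mathcal K_t\ge\mathbb P(W_t)\log(1/\mathbb Q(W_t))-\log2$. Hence
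$$\mathbb Q(W_t)\ge c\,t^{-(1-2\gamma)/(1-\gamma)}\ge c\,t^{\gamma-1}.$$

On $W_t$, nobody in $[z,1]$ is treated at any date up to $t$. So $W_t$ has probability $\mathbb Q(W_t)$ under every $\theta\ge z$. If $W_t$ occurs and $\theta\ge1-\alpha\gamma/2$, the whole interval $[z,1-\alpha\gamma/2]$ is wrongly left untreated at date $t$. Thus
$$E\,\upsilon(\mathcal T_t\triangle S)\ge\frac{\alpha\gamma}2\cdot\frac{\alpha\gamma}4\,\mathbb Q(W_t).$$
This is the first claim, and summing over $t$ gives the second. □

The polynomial loss comes from subjects who are wrongly denied treatment. For a treated subject, $1-\pi\le\iota(\pi)/(2\alpha\beta^2)$, so the expected number wrongly treated is at most $\log(T+1)/(2\alpha\beta^2)$. We have not optimised $k$, $\gamma$ or $\beta_0$, and we do not know whether Theorem 3 holds for every $\beta<1$.

## REFERENCES

BASTANI, H., M. BAYATI, AND K. KHOSRAVI (2021): "Mostly Exploration-Free Algorithms for Contextual Bandits," *Management Science*, 67, 1329–1349.

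BLACKWELL, D. (1965): "Discounted Dynamic Programming," *Annals of Mathematical Statistics*, 36, 226–235.

BRUNEL, V.-E. (2013): "Adaptive Estimation of Convex Polytopes and Convex Sets from Noisy Data," *Electronic Journal of Statistics*, 7, 1301–1327.

BURNASHEV, M. V., AND K. S. ZIGANGIROV (1974): "An Interval Estimation Problem for Controlled Observations," *Problemy Peredachi Informatsii*, 10(3), 51–61.

CRIPPS, M. W. (2016): "Bayesian Experimentation and Learning Treatment Sets," preliminary manuscript, University College London, June 30.

GOLDENSHLUGER, A., AND A. ZEEVI (2009): "Woodroofe's One-Armed Bandit Problem Revisited," *Annals of Applied Probability*, 19, 1603–1633.

GRANT, J. A., AND D. S. LESLIE (2021): "Apple Tasting Revisited: Bayesian Approaches to Partially Monitored Online Binary Classification," arXiv:2109.14412.

HANN-CARUTHERS, W., V. V. MARTYNOV, AND O. TAMUZ (2018): "The Speed of Sequential Asymptotic Learning," *Journal of Economic Theory*, 173, 383–409.

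HELMBOLD, D. P., N. LITTLESTONE, AND P. M. LONG (2000): "Apple Tasting," *Information and Computation*, 161, 85–139.

IBRAGIMOV, I. A., AND R. Z. HAS'MINSKII (1981): *Statistical Estimation: Asymptotic Theory*. Springer, New York.

KANNAN, S., J. MORGENSTERN, A. ROTH, B. WAGGONER, AND Z. S. WU (2018): "A Smoothed Analysis of the Greedy Algorithm for the Linear Contextual Bandit Problem," *Advances in Neural Information Processing Systems*, 31.

KOH, A., AND R. LI (2026): "Balanced Social Learning," arXiv:2610.25814.

PERCHET, V., AND P. RIGOLLET (2013): "The Multi-Armed Bandit Problem with Covariates," *Annals of Statistics*, 41, 693–721.

ROSENBERG, D., AND N. VIEILLE (2019): "On the Efficiency of Social Learning," *Econometrica*, 87, 2141–2168.

SLIVKINS, A., Y. XU, AND S. ZUO (2025): "Greedy Algorithm for Structured Bandits: A Sharp Characterization of Asymptotic Success / Failure," arXiv:2503.04010.

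WAEBER, R., P. I. FRAZIER, AND S. G. HENDERSON (2013): "Bisection Search with Noisy Responses," *SIAM Journal on Control and Optimization*, 51, 2261–2279.

WOODROOFE, M. (1979): "A One-Armed Bandit Problem with a Concomitant Variable," *Journal of the American Statistical Association*, 74, 799–806.

ZIV, J., AND M. ZAKAI (1969): "Some Lower Bounds on Signal Parameter Estimation," *IEEE Transactions on Information Theory*, 15, 386–391.

## A. APPENDIX

Suppose subject $x$ is treated at date $t$, and write $\pi=\pi_t(x)$. The outcome $y\in\{-1,1\}$ has probability $\frac12(1+\beta y(2\pi-1))$, and Bayes' rule gives
$$\mu_{t+1}(B)-\mu_t(B)=\frac{2\beta y\operatorname{cov}_t(B,x)}{1+\beta y(2\pi-1)}.\tag{A.1}$$

### A.1. Proof of Lemma 1

A discounted problem with a standard Borel state space, finitely many actions and bounded Borel rewards has a stationary optimal policy. Its value is Borel and solves the Bellman equation (Blackwell (1965)). We apply this with the pair (posterior, current subject) as the state.

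Let $U(\nu)\in[0,\beta]$ be the value at belief $\nu$ before the subject is drawn. It is a supremum over policies of integrals, with respect to $\nu$, of functions bounded in absolute value by $\beta$. So $U$ is convex and $|U(\nu)-U(\nu')|\le2\beta\|\nu-\nu'\|$.

Let $V_t(x)$ be the expected increase in $U$ from treating $x$ at date $t$. Convexity gives $V_t(x)\ge0$. Since $|\operatorname{cov}_t(B,x)|\le\pi(1-\pi)$, (A.1) shows that the expected value of $\|\mu_{t+1}-\mu_t\|$ is at most $2\beta\pi(1-\pi)$. Hence $V_t(x)\le4\beta^2\pi$.

The advantage of treating over not treating is
$$H_t(x)=(1-\delta)\beta(2\pi-1)+\delta V_t(x).$$
By the Bellman equation, an optimal policy almost surely treats when $H_t>0$ and does not treat when $H_t<0$. (When $\delta=0$, optimality is understood at every date, which gives the myopic policy.) Modify the policy on null sets so that it always does this.

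If $\pi>\frac12$, then $H_t(x)>0$. Also $H_t(x)\le\beta(4\pi-(1-\delta))$, which is negative if $\pi<(1-\delta)/4$. So the policy is responsive.

On $\mathcal T_t$ we have $(1-\delta)\beta(1-2\pi_t)^+\le\delta V_t$. Moreover,
$$E\sum_{t<T}\int_{\mathcal T_t}V_t\,d\upsilon=E\,U(\mu_T)-U(\mu)\le\beta.$$
Together these give (2). □

### A.2. Proof of Lemma 2

The likelihoods of an outcome in any two states differ by a factor of at most $\rho$. This gives the first claim. By (A.1), the expected squared increment from treating $x$ is
$$\frac{4\beta^2\operatorname{cov}_t(B,x)^2}{1-\beta^2(2\pi-1)^2}.$$
Integrating over $\mathcal T_t$ gives (3). Martingale increments are orthogonal and $\sum_{B\in\mathcal B}\mu_T(B)^2\le1$, so summing (3) gives (4). □

### A.3. Proof of Lemma 3

Draw $g$ from $\nu$. Given $g$, draw $o$ from $P_g$ and $o'$ from $P_{Dg}$. The pairs $(g,o)$ and $(Dg,o)$ have the same second marginal, and their conditional laws given $o$ are $\nu'$ and $D\nu'$. So the distance between their laws is $E\|\nu'-D\nu'\|$.

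The law of $(Dg,o')$ is within $\|\nu-D\nu\|$ of the law of $(g,o)$. It is within $\sup_g\|P_g-P_{Dg}\|$ of the law of $(Dg,o)$. The triangle inequality completes the proof. □

### A.4. Proof of Lemma 4

Given $\mathcal F_t$, the next observations under $g$ and $D_hg$ can be coupled to agree unless $1<g(x_t)\le e^h$. This event has probability at most $nh$. Lemma 3 therefore gives
$$E[\omega_{t+1}(h)\mid\mathcal F_t]\le\omega_t(h)+nh,\tag{A.2}$$
which proves the first claim.

Fix $T$ and put $Y_t=t+T\omega_t(1/T)$ for $t\ge1$. By (A.2),
$$E[Y_{t+1}\mid\mathcal F_t]\le Y_t+n+1\le Y_te^{(n+1)/Y_t}.$$
So $Y_t\exp\big(-(n+1)\sum_{i=s}^{t-1}1/Y_i\big)$ is a supermartingale for $t\ge s$. Since $Y_T\ge T$,
$$E\exp\Big(-(n+1)\sum_{t=s}^{T-1}\frac1{Y_t}\Big)\le\frac{E\,Y_s}T\le\omega(1/T)+\frac{(n+1)s}T.\tag{A.3}$$

The event $\{g(e^hx)\le1\}$ has probability $\pi_t(e^hx)$ under $\mu_t$ and $\pi_t(x)$ under $D_h\mu_t$. Thus $\pi_t(x)-\pi_t(e^hx)\le\omega_t(h)$. Using this $\lceil\ell T\rceil$ times with $h=1/T$, and monotonicity along rays, gives
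$$\pi_t(x)-\pi_t(e^\ell x)\le(\ell+1/T)\,Y_t.$$
Since also $\eta/Y_t\le1/t$, we obtain $m_t(\eta)\ge\eta/Y_t-1/T$.

The event in (5) therefore implies $\sum_{t=s}^{T-1}1/Y_t\le(L+1)/\eta$. Markov's inequality and (A.3) prove (5). For the last claim, take $s=1$, let $T\to\infty$, and then let $L\to\infty$. □
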